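# Pooling Saves Less Than 1% of the Worst-Case Depth of Local-Frame Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhang proved that, when local frames exist, a graph neural network with $L$ layers encodes a molecule of graph diameter $L$ into the embedding of a single atom. Energy models pool the embeddings of all atoms, so far fewer layers might suffice. The standard chain examples force only about $L/2$. We show that, for large $L$, pooling saves less than one percent in the worst case. We construct non-congruent molecules of diameter at most $L$ that no message passing network with at most $0.99L$ layers on the cutoff graph can separate, whatever its width and whatever readout it applies to the invariant atom embeddings. The molecules have two species and well-separated atoms, and every atom has a non-degenerate frame. For max pooling we obtain the sharp worst-case depth $(1-o(1))L$, and we determine the saving up to logarithmic factors. If some local environment occurs, but at most $\mu$ times in each of the two molecules, the worst-case fraction of layers saved as $L\to\infty$ lies between $1/(2\mu)$ and $O(\log^3\mu/\mu)$.

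## 1 Introduction

A model of the potential energy surface can give two molecules different energies only if it can tell them apart. Most scalable models pass messages between atoms that lie within a cutoff radius, and their cost is proportional to the number of layers. It is therefore useful to know how many layers are needed to separate molecules.

GNN-LF, the model of Wang and Zhang [1], gives an upper bound. It attaches a frame to each atom and uses coordinate projections and frame-frame projections as edge features. Suppose that the frames exist and that the cutoff graph is connected with diameter $L$. Then $L$ layers encode the entire molecule into the embedding of each atom [1, Theorem 4.2]. We call this result the *diameter theorem*.

An energy model does not need any one atom to know the entire molecule, because its readout receives all the embeddings. After about $L/2$ layers, every two atoms lie in a common receptive field, so the readout could try to assemble the molecule from overlapping pieces. The chains of Joshi et al. [2] show that about $L/2$ layers can be necessary, and we know of no stronger bound for networks of unlimited width and expressivity per layer. This leaves open whether pooling improves the diameter theorem by a factor of two.

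We show that it does not. The table gives the worst-case depth as a fraction of $L$, as $L\to\infty$, over connected molecules whose local environments are all asymmetric.

| Readout of invariant atom embeddings | Necessary | Sufficient |
|---|---|---|
| Arbitrary | $127/128$ (Theorem 4.1) | $1$ [1] |
| Max pooling | $1$ (Corollary 4.4) | $1$ [1] |
| Max pooling, on pairs with repetition at most $\mu$ (Definition 2.3) | $1-O(\log^3\mu/\mu)$ (Theorem 4.3) | $1-1/(2\mu)$ (Theorem 4.2) |

The first bound has two main ingredients. One is a pair of patterns that are inequivalent under a rotation group but have the same statistics on any seven sites. The other is a graph of diameter at most $D$ in which no vertex is closer than $127D/128$ to eight sites. We then draw this graph in space as a molecule.

## 2 Preliminaries

**Molecules.** A molecule is a finite set of atoms with species $z_i$ and distinct positions $\vec r_i\in\mathbb R^3$. Two molecules are *congruent* if an isometry of $\mathbb R^3$ maps one to the other and preserves species. The *cutoff graph* joins atoms at distance less than $r_c$, and $h(i,j)$ denotes distance in this graph. The ball $B_T(i)$ consists of the atoms $j$ with $h(i,j)\le T$, together with their species and positions. The *local environment* of $i$ is $B_1(i)$.

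**Definition 2.1.** A local environment is *asymmetric* if the identity is the only isometry that preserves it and fixes its center. The class $\mathcal M_L$ consists of the molecules whose cutoff graph is connected with diameter at most $L$ and whose local environments are all asymmetric.

Asymmetry is the condition under which [1, Theorem 5.1] supplies an equivariant orthonormal frame $\vec E_i$. The diameter theorem therefore applies throughout $\mathcal M_L$.

**Views.** The next definition describes everything that an atom can learn from its $T$-hop neighborhood.

**Definition 2.2.** The *$T$-view* of atom $i$ is the ball $B_T(i)$, rooted at $i$, up to root-preserving congruence. We write $n_M(V)$ for the number of atoms of $M$ with view $V$. An atom embedding is *$T$-local* if it is a function of the $T$-view.

Positions determine edges. Hence $B_T(i)$ determines $B_t(j)$ whenever $h(i,j)+t\le T$.

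After $T$ layers along cutoff edges, the invariant embeddings of any invariant or equivariant message passing network are $T$-local. This holds for any width and tensor order. In GNN-LF, the initial neighborhood embedding and the frame generation add at most two hops.

Conversely, the proof of the diameter theorem constructs, for every $T\ge1$, a $T$-layer GNN-LF whose embedding of $i$ is an injective function of
$$\{(z_j,(\vec r_i-\vec r_j)\vec E_i^{\top}):h(i,j)\le T\}.$$
On $\mathcal M_L$ this set is equivalent to the $T$-view. As in [1], we place no restriction on the functions used in the layers.

**Readouts.** A readout is any function of the multiset of invariant atom embeddings. For $T$-local embeddings, the following facts are immediate.

- If $n_M(V)=n_{M'}(V)$ for all $T$-views $V$, every readout agrees on $M$ and $M'$.
- If $M$ and $M'$ have the same set of $T$-views, max pooling agrees on them. Otherwise, max pooling the indicator of a suitable view separates them.
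- Suppose that both have $N$ atoms and that each of $n_M(V),n_{M'}(V)$ is at most $1+\eta$ times the other, for all $V$. If the embeddings have norm at most $1$, their means differ by at most $\frac1N\sum_V|n_M(V)-n_{M'}(V)|\le\eta$.

Let $T_{\rm all}(L)$ be the least $T$ such that any two non-congruent molecules in $\mathcal M_L$ have different multisets of $T$-views. Define $T_{\max}(L)$ in the same way with sets of views. Then
$$T_{\rm all}(L)\le T_{\max}(L)\le L.$$

**Definition 2.3.** A pair of molecules has *repetition at most $\mu$* if some $1$-view occurs in at least one of them and occurs at most $\mu$ times in each. An *isomeric pair* consists of two non-congruent molecules with the same positions, two species and the same composition, in which all interatomic distances exceed $r_c/7$.

## 3 Related work

**Geometric GNNs.** Joshi et al. [2] introduced the geometric Weisfeiler–Leman test. Their chains with $k+2$ nodes need $\lfloor k/2\rfloor+1$ iterations, about half the diameter. Lippmann et al. [3] extended local frames to tensorial messages. Sverdlov and Dym [4] proved generic completeness on connected graphs. Hordan et al. [5] showed that one layer with a global readout suffices when neighboring environments overlap sufficiently and no two ordered quadruples of points are congruent. Dym et al. [6] obtained completeness with vector features and all-to-all messages.

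Other lower bounds restrict the features to distances [7], bound the tensor and correlation orders [5], or bound the width [8]. Our bounds need none of these restrictions. They remain valid when every atom knows its receptive field exactly.

**Reconstruction from pieces.** Recovering a graph from the multiset of its balls is called shotgun assembly [9]. Recovering a set, up to a group action, from its $k$-point statistics is the $k$-deck problem [10]. For cyclic groups it was studied by Grünbaum and Moore [11], Pebody [12], and Keleti and Kolountzakis [13]. We borrow three ideas.

- Our patterns use coprime cyclic factors to hide a relative shift, as the examples in [11–13] do. We combine this with parity secret sharing in a dihedral group.
- Our graph uses functions as vertices and the supremum norm for adjacency, in the spirit of injective hulls [14].
- Our upper bound is a halving argument. Its logarithmic number of steps parallels the logarithmic deck bounds in [10].

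A $k$-deck example does not by itself bound the depth, because a ball of radius $0.99L$ usually contains many sites. The graph in Lemma 5.4 is what connects the two problems.

## 4 How many layers can pooling save?

This section states the results, and Section 5 describes the construction. Proofs are given in Appendix A.

### 4.1 Arbitrary readouts

**Theorem 4.1.** Let $0<\gamma<127/128$. For every sufficiently large $L$, there is an isomeric pair in $\mathcal M_L$ with identical multisets of $\lfloor\gamma L\rfloor$-views. Hence
$$\liminf_{L\to\infty}\frac{T_{\rm all}(L)}{L}\ge\frac{127}{128}.$$

Since $127/128>0.992$, for large $L$ no GNN-LF with at most $0.99L$ layers separates all of $\mathcal M_L$. The same holds for every equivariant message passing network on the cutoff graph.

A virtual node does not help if it pools invariant embeddings and broadcasts the result after each layer. By induction, all earlier broadcasts agree on the two molecules. They can then be treated as constants, so the next embeddings are local and the next broadcast agrees too.

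### 4.2 The saving depends on repetition

Pooling does improve the diameter theorem when some local environment is rare. The rare environment leaves few ways to align the two molecules, and each halving of their number uses up at most half of the remaining slack in depth.

**Theorem 4.2.** Let $M,M'\in\mathcal M_L$ be non-congruent, with repetition at most $\mu$. Then their sets of $T$-views differ for
$$T=L-\left\lfloor\frac{L-1}{2\mu}\right\rfloor .$$

For $\mu=1$ this gives $\lfloor L/2\rfloor+1$ layers. For max pooling, the dependence on $\mu$ is optimal up to logarithmic factors.

**Theorem 4.3.** Let $\mu\ge2$ be an integer, let $0<\eta\le1$, and suppose that
$$\gamma=1-\frac{216(\log_2\mu)^3}{\eta^2\mu}>0 .$$
For every sufficiently large $L$, there is an isomeric pair $M,M'\in\mathcal M_L$ with repetition at most $\mu$ such that every $\lfloor\gamma L\rfloor$-view $V$ satisfies
$$n_M(V)\le(1+\eta)\,n_{M'}(V),\qquad n_{M'}(V)\le(1+\eta)\,n_M(V).$$

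In particular, the two sets of views coincide. Letting $\mu$ grow gives the following.

**Corollary 4.4.** $T_{\max}(L)=(1-o(1))L$.

Theorem 4.3 also limits mean pooling at any fixed precision. For all $\varepsilon,\eta>0$ and large $L$, it gives a pair on which every $\lfloor(1-\varepsilon)L\rfloor$-local embedding of norm at most $1$ has means within $\eta$. The same pair shares no $L$-view, so $L$ layers can produce the means $+1$ and $-1$.

To summarize, **for large $L$ the diameter theorem is within one percent of optimal for every readout, and it is asymptotically optimal for max pooling.**

## 5 How to build the molecules?

The two molecules will share a set of positions that is invariant under a finite rotation group $G$. They will differ only in the species at designated sites.

**Patterns that look alike.** Let $G$ act on a finite set $Y$ of *sites*. For $A\subseteq Y$ and $R\subseteq S\subseteq Y$, put
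$$N_A(S,R)=|\{g\in G:gA\cap S=R\}|.$$

**Definition 5.1.** Sets $A,A'\subseteq Y$ are *$(k,\eta)$-twins* if the following hold.

1. $|A|=|A'|$, and $gA\ne A'$ for all $g\in G$.
2. Whenever $R\subseteq S$ and $|S|\le k$, each of $N_A(S,R)$ and $N_{A'}(S,R)$ is at most $1+\eta$ times the other.

**Lemma 5.2.** The dihedral rotation group of order $60060$ acts on a set of $96$ sites that contains $(7,0)$-twins.

The proof splits one bit into four shares, any three of which reveal nothing. Each share is then masked so that a single site reveals nothing about it. At least eight sites are needed to detect the bit.

When $\eta>0$, random patterns allow $k$ to be arbitrarily large.

**Lemma 5.3.** Let $\mu,\eta,\gamma$ be as in Theorem 4.3. The cyclic group of order $\mu$, acting on itself, has $(k,\eta)$-twins for some $k\ge1$ with $1-2^{-k}>\gamma$.

**A graph that keeps sites apart.** Next we need a graph whose balls contain few sites even when their radius is close to the diameter. The difficulty is that the diameter bound applies to all pairs of vertices, including those added to connect the sites.

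**Lemma 5.4.** Let a finite group $G$ act on a nonempty finite set $Y$, and let $D\ge1$ be an integer. There is a finite graph $H$ of diameter at most $D$ on which $G$ acts by automorphisms, freely on the vertices. It has disjoint vertex sets $F_y$, $y\in Y$, with $|F_y|=|G|$ and $gF_y=F_{gy}$, such that
$$\bigl|\{y\in Y:d_H(v,F_y)<(1-2^{-k})D\}\bigr|\le k$$
for every vertex $v$ and every $k\ge1$.

The factor $1-2^{-k}$ is optimal. In a graph of diameter at most $D$, a ball of radius $t\le D$ and one further vertex lie in a ball of radius $\lceil(D+t)/2\rceil$, obtained by moving the center toward that vertex. By induction, any $k+1$ vertices lie in a ball of radius $D-\lfloor D/2^k\rfloor$.

**From the graph to a molecule.** We replace edges by long wires of atoms. Here it matters that $G$ consists of rotations, since a wire crossing a mirror plane would meet its own image.

**Lemma 5.5.** Let a finite group $G\subset\mathrm{SO}(3)$ act by automorphisms, freely on the vertices, on a finite connected graph $H$ with at least two vertices. There is a constant $C$ such that, for every sufficiently large real $\lambda$, there are a single-species molecule $X$, on which $G$ acts freely by rotations, and an equivariant injection $\iota:V(H)\to X$ with the following properties.

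1. All interatomic distances exceed $r_c/7$.
2. Every atom is within $\lambda/2+C$ hops of $\iota(V(H))$, and $|h(\iota v,\iota w)-\lambda d_H(v,w)|\le C$ for all vertices $v,w$.
3. All local environments are asymmetric. Atoms with the same $1$-view lie in one $G$-orbit. Every isometry preserving $X$ belongs to $G$.

Combining Lemmas 5.4 and 5.5 turns any twins into a depth lower bound.

**Theorem 5.6.** Suppose that a finite group $G\subset\mathrm{SO}(3)$ has an action with $(k,\eta)$-twins, and let $0<\gamma<1-2^{-k}$. For every sufficiently large $L$, there is an isomeric pair in $\mathcal M_L$, with repetition at most $|G|$, in which the two multiplicities of each $\lfloor\gamma L\rfloor$-view are within a factor $1+\eta$ of each other.

Theorem 4.1 follows from Theorem 5.6 and Lemma 5.2. Theorem 4.3 follows from Theorem 5.6 and Lemma 5.3, with the cyclic group acting on space by rotations about an axis.

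To summarize, **a difference that is invisible on any $k$ sites can be hidden for $(1-2^{-k}-o(1))L$ layers.**

## 6 Conclusion

For large diameter, no readout of invariant atom embeddings reduces the worst-case depth in the diameter theorem by as much as one percent. This holds even though every frame is non-degenerate and the width is unlimited. For max pooling the diameter is asymptotically the exact answer, and the fraction saved on pairs with repetition at most $\mu$ is $\mu^{-1+o(1)}$.

We do not determine whether $T_{\rm all}(L)/L$ tends to $1$. We show only that its limit points lie in $[127/128,1]$. The examples are very large and are not proposed as stable compounds. The bounds do not cover models with non-local geometric operations, such as a global frame or all-to-all geometric attention.

## A Proofs

### A.1 Proof of Theorem 4.2

Suppose that $M$ and $M'$ have the same set of $T$-views. Then they have the same set of $t$-views for every $t\le T$. Note that $T\ge1$.

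Take the $1$-view that witnesses repetition at most $\mu$, and fix a copy $B_*$ of it with its root at the origin. A *placement* is a congruent copy of $M$ or $M'$ that has an atom at the origin with $B_1(0)=B_*$. By asymmetry, each atom with this view yields exactly one placement. So there are at most $2\mu$ placements.

A *state* is a triple $(P,u,t)$, where $P$ is a placement, $u$ is an atom of $P$, and $h(u,0)+1\le t$. Its *class* $\mathcal C$ consists of the placements that have an atom at $u$ and have exactly the same ball $B_t(u)$ as $P$.

*Claim 1. If $t\le T$, then $|\mathcal C|\ge2$.*

The $t$-view of $u$ occurs in the other molecule. Move that molecule so that the two rooted balls coincide. Since $B_t(u)$ determines $B_1(0)$, the moved molecule is a placement. It belongs to $\mathcal C$, and it differs from $P$ because $M$ and $M'$ are not congruent.

*Claim 2. If $t\le T$, there is a state $(P',u',t')$ whose class has size at most $|\mathcal C|/2$ and which satisfies $L-t'\ge\lfloor(L-t)/2\rfloor$.*

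Let $\rho$ be the largest radius for which all members of $\mathcal C$ have the same ball $B_\rho(u)$. The ball $B_L(u)$ is the whole placement, so Claim 1 gives $t\le\rho\le L-1$.

The ball $B_{\rho+1}(u)$ is the union of the balls $B_1(v)$ with $v\in B_\rho(u)$. Hence, for some such $v$, the ball $B_1(v)$ is not constant on $\mathcal C$. Necessarily $h(u,v)=\rho$. Choose $P'\in\mathcal C$ whose ball $B_1(v)$ is shared by at most half of $\mathcal C$.

Put $a=\lfloor(\rho+1-t)/2\rfloor$ and $t'=\rho+1-a$. Let $u'$ be the atom $a$ hops from $u$ on a shortest path to $v$ in $P'$. Then
$$h(u',u)+t\le t',\qquad h(u',v)+1=t'.$$
Thus $(P',u',t')$ is a state, and its ball determines both $B_t(u)$ and $B_1(v)$. Its class therefore has size at most $|\mathcal C|/2$. Finally,
$$t'=\lceil(\rho+1+t)/2\rceil\le\lceil(L+t)/2\rceil,$$
which proves Claim 2.

Choose $n$ with $\mu<2^n\le2\mu$. Start from a state $(P,0,1)$ and apply Claim 2 repeatedly. After $j\le n$ steps,
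$$L-t\ge\left\lfloor\frac{L-1}{2^j}\right\rfloor\ge\left\lfloor\frac{L-1}{2\mu}\right\rfloor,$$
so $t\le T$ throughout. After $n$ steps the class has size at most $2\mu/2^n<2$, contradicting Claim 1. ∎

### A.2 Proof of Lemma 5.2

**The action.** Let $m=2\cdot3\cdot5\cdot7\cdot11\cdot13=30030$. Write the elements of the dihedral group $G$ as $g=(e,t)$ with $e\in\mathbb Z_2$ and $t\in\mathbb Z_m$. With $\epsilon=(-1)^e$, the product is $(e,t)(e',t')=(e+e',t+\epsilon t')$. This group is realized in $\mathrm{SO}(3)$ by $m$ rotations about a vertical axis and $m$ half-turns about horizontal axes.

Let $Y$ be the disjoint union of the four sets below, with $t$ reduced modulo the appropriate prime in each coordinate. The formulas define actions because $\epsilon t'\equiv t'\pmod 2$.

| Sites | Image of $(a,x)$ under $g$ | Pattern $A_j$ |
|---|---|---|
| $Y_1=\mathbb Z_2\times\mathbb Z_5$ | $(a+t,\ \epsilon x+t)$ | $\{(0,\pm1),(1,\pm2)\}$ |
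| $Y_2=\mathbb Z_2\times\mathbb Z_7$ | $(a+t+e,\ \epsilon x+t)$ | $\{(0,\pm1),(1,\pm2)\}$ |
| $Y_3=\mathbb Z_3\times\mathbb Z_{11}$ | $(\epsilon a+t,\ \epsilon x+t)$ | $\{(0,0),(1,1),(-1,-1)\}$ |
| $Y_4=\mathbb Z_3\times\mathbb Z_{13}$ | $(\epsilon a+t,\ \epsilon x+t)$ | $\{(0,0),(1,1),(-1,-1)\}$ |

Write $(q_1,q_2,q_3,q_4)=(5,7,11,13)$. Each pattern has two properties.

(i) Every row $\{a\}\times\mathbb Z_{q_j}$ contains the same number of elements of $A_j$.

(ii) No nonzero translation of $Y_j$ preserves $A_j$. Indeed, the order of the translation stabilizer divides $\gcd(|A_j|,|Y_j|)$, which is $2$ for $j\le2$ and $3$ for $j\ge3$. A nontrivial stabilizer would therefore contain $(1,0)$, and this translation does not preserve $A_j$.

Define
$$A^{\pm}=A_1\cup A_2\cup A_3\cup\bigl(A_4+(\pm1,0)\bigr).$$
Both sets have $14$ elements. The patterns $A_1,A_2$ are invariant under $(a,x)\mapsto(a,-x)$, and $A_3,A_4$ are invariant under $(a,x)\mapsto(-a,-x)$. Hence
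$$gA^\pm=\bigcup_{j=1}^4\bigl(A_j+(\sigma_j,u_j)\bigr),$$
where $u_j=t\bmod q_j$ and
$$\sigma=(t,\ t+e,\ t,\ t\pm\epsilon)\in\mathbb Z_2^2\times\mathbb Z_3^2 .$$

**The sets are inequivalent.** By (ii), the set $gA^\pm$ determines $\sigma$. Moreover,
$$I(\sigma):=(-1)^{\sigma_1+\sigma_2}(\sigma_4-\sigma_3)=\pm1\quad\text{in }\mathbb Z_3,$$
with the same sign as in $A^\pm$. Thus $gA^+\ne A^-$ for every $g$.

**Seven sites do not separate them.** Choose $g$ uniformly. Then $\sigma$ is uniform on the twelve solutions of $I=1$ for $A^+$, and on the twelve solutions of $I=-1$ for $A^-$. It depends only on $e$ and $t\bmod6$. By the Chinese remainder theorem, $\sigma,u_1,\dots,u_4$ are independent and each $u_j$ is uniform.

For each $j$, there is a bijection between the two solution sets that changes only coordinate $j$. For $j=1,2$, add $1$ to $\sigma_j$. For $j=3$, replace $\sigma_3$ by $2\sigma_4-\sigma_3$, and argue symmetrically for $j=4$. So any three coordinates of $\sigma$ have the same law for both signs.

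Let $|S|\le7$. Some $Y_j$ contains at most one site of $S$. The set $gA^\pm\cap(S\setminus Y_j)$ is a fixed function of $(\sigma_l,u_l)_{l\ne j}$, so its law does not depend on the sign.

If $S\cap Y_j=\{(a,x)\}$, this site lies in $gA^\pm$ exactly when $(a-\sigma_j,x-u_j)\in A_j$. Condition on $\sigma$ and on all $u_l$ with $l\ne j$. By (i), this event has the constant probability $|A_j|/|Y_j|$.

Therefore $gA^+\cap S$ and $gA^-\cap S$ have the same law. This says that $N_{A^+}(S,R)=N_{A^-}(S,R)$ for all $R\subseteq S$. ∎

### A.3 Proof of Lemma 5.3

We use the tail bound of [15]. Let $Z_1,\dots,Z_n$ be indicator functions of independent random variables. Suppose that each $Z_i$ has mean $p$ and that each underlying variable influences at most $k$ of them. Then
$$\Pr\Bigl[\sum_iZ_i\ge qn\Bigr]\le e^{-\mathrm{KL}(q\|p)\,n/k}\qquad(p<q\le1),$$
and the same bound holds for $\Pr[\sum_iZ_i\le qn]$ when $0\le q<p$. Here $\mathrm{KL}$ is the binary relative entropy. For $p\le1/2$ and $0<\delta<1$, it satisfies $\mathrm{KL}((1\pm\delta)p\,\|\,p)\ge\delta^2p/3$.

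Put $\ell=\log_2\mu$ and $\delta=\eta/3$. Let $k$ be the largest integer with
$$2^k\le\frac{\delta^2\mu}{12\ell^3}=\frac{\eta^2\mu}{108\ell^3}.$$
The assumption $\gamma>0$ gives $k\ge1$ and $\mu>216$. We also have $k\le\ell$, and maximality gives $2^{-k}<1-\gamma$.

Choose $A\subseteq\mathbb Z_\mu$ uniformly. Fix $R\subseteq S$ with $|S|=k$. Then $N_A(S,R)$ is a sum of $\mu$ indicators of mean $2^{-k}$, and each membership bit of $A$ influences $k$ of them. Call $A$ *good* if
$$|N_A(S,R)-2^{-k}\mu|\le\delta\,2^{-k}\mu$$
for all such $S$ and $R$. By a union bound, the probability that $A$ is not good is at most
$$2\mu^k2^k\exp\Bigl(-\frac{\delta^2\mu}{3k\,2^k}\Bigr)\le2^{1+\ell+\ell^2}e^{-4\ell^2}<\frac12 .$$

So there are at least $2^{\mu-1}/(\mu+1)>\mu$ good sets of some common size. Two of them are not translates of each other. For $|S|=k$, their counts are within a factor $(1+\delta)/(1-\delta)\le1+\eta$. For smaller $S$, extend $S$ to $k$ sites and sum over the possible intersections with the added sites. ∎

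### A.4 Proof of Lemma 5.4

Call $p:Y\to\mathbb Z_{\ge0}$ a *profile* if
$$|\{y:p(y)>D/2^j\}|\le j\qquad\text{for every integer }j\ge0. \tag{1}$$
The case $j=0$ says that $p\le D$, so there are finitely many profiles. The group acts on them by $(gp)(y)=p(g^{-1}y)$.

The vertices of $H$ are the pairs $(p,a)$, where $p$ is a profile and $a\in G$. Distinct vertices $(p,a)$ and $(q,b)$ are adjacent when $\|p-q\|_\infty\le1$. The action $g(p,a)=(gp,ga)$ preserves adjacency and is free on vertices. The function $D\mathbf 1_y$ is a profile, and we set $F_y=\{D\mathbf 1_y\}\times G$.

**Few sites are near any vertex.** One edge changes $p(y)$ by at most $1$, so
$$d_H((p,a),F_y)\ge D-p(y).$$
If this distance is less than $(1-2^{-k})D$, then $p(y)>D/2^k$. By (1), at most $k$ sites have this property.

**The diameter is at most $D$.** For profiles $p,q$ and $t=0,\dots,D$, define
$$w_t(y)=\max\{p(y)-t,\ q(y)-(D-t),\ 0\}.$$
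Then $w_0=p$, $w_D=q$ and $\|w_{t+1}-w_t\|_\infty\le1$. We check that each $w_t$ is a profile. Exchanging $p$ and $q$ replaces $t$ by $D-t$, so we may assume $t\le D/2$.

The term $q(y)-(D-t)$ is at most $t$. It is positive only if $q(y)>D/2$, which holds at no more than one site. Clearly $w_t\le D$. Fix $j\ge1$ and put $\theta=D/2^j$.

- If $t\le\theta$, then $w_t(y)>\theta$ forces $p(y)>\theta$. There are at most $j$ such sites.
- If $t>\theta$, then at all but at most one site, $w_t(y)>\theta$ forces $p(y)>\theta+t>D/2^{j-1}$. There are at most $(j-1)+1$ sites in total.

So $w_t$ satisfies (1). In the sequence $(w_0,a),(w_1,b),\dots,(w_D,b)$, consecutive vertices are equal or adjacent. It joins $(p,a)$ to $(q,b)$ in at most $D$ steps. ∎

### A.5 Proof of Lemma 5.5

Choose the unit of length so that $r_c=6.5$. Throughout, "bounded" means bounded independently of $\lambda$.

**Step 1: an invariant drawing.** Replace each edge of $H$ by two arcs, one for each orientation. Subdivide each arc into three segments by two new nodes. The original vertices also count as nodes. The group acts freely on arcs and on nodes. The two ends of a segment lie in different node orbits, and this unordered pair of orbits determines the orbit of the segment.

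Place one representative of each node orbit independently at a Gaussian random point. Extend the placement equivariantly and draw the segments straight. Almost surely the nodes are distinct. Also, almost surely no segment meets or is perpendicular to a rotation axis of $G$. We check that, almost surely, segments meet only at shared nodes.

- Let $[a,b]$ be a segment and $c$ another node. One of $a,b$ lies in an orbit that contains neither of the other two nodes. Its position is independent of theirs, so $a,b,c$ are not collinear.
- Let $[a,b]$ and $[c,d]$ be segments in different orbits. We may label them so that the orbit of $d$ contains none of $a,b,c$. If $c\in\{a,b\}$, the segments meet only at $c$, by the first point. Otherwise $a,b,c$ span a plane that almost surely misses $d$, and the segments are disjoint.
- Suppose that $[a,b]$ meets $g[a,b]$ for some $g\ne1$. Then $x=gx'$ for some $x,x'\in[a,b]$. Height along the axis of $g$ is preserved by $g$ and is injective on $[a,b]$. So $x=x'$ lies on the axis, which has been excluded.

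Fix such a drawing. The group acts freely on its points.

Next we equalize the arc lengths. For one arc in each orbit, choose a small ball centered at an interior point of a segment. Take these balls so that all their translates are disjoint and each meets the drawing only in a diameter. Replace that diameter by a simple polygonal zigzag inside the ball, which can have any prescribed greater length, and extend equivariantly. In this way all arcs receive the same length.

From now on, every corner counts as a node and every straight piece as a segment. Scale the drawing so that the arcs have length $6\lambda$. Call it $K$, and let $d_K$ denote distance along $K$. Then $d_K(v,w)=6\lambda d_H(v,w)$ for vertices of $H$, and every point of $K$ is within $d_K$-distance $3\lambda$ of such a vertex.

**Step 2: the atoms.** Segments meet at fixed positive angles, and distances between disjoint segments grow with $\lambda$. Hence there is a constant $\kappa\ge1$ such that the following hold for large $\lambda$.

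- The *core* of a segment, meaning its points at distance at least $\kappa$ from both ends, is more than $7$ away from every other segment.
- Distinct nodes are more than $2\kappa+7$ apart.
- Distinct points of $K$ in one orbit are more than $14$ apart. This uses the compactness of the unscaled drawing and the freeness of the action.

Put a *base point* at every node. On each core, place a maximal run of base points with unit spacing, starting at one end. This can be done equivariantly, since no nontrivial element of $G$ preserves a segment. Then, while some point of $K$ is at distance at least $1$ from all base points, add its orbit.

This process terminates. The base points are at least $1$ apart, and their open unit balls cover $K$. No point is added on a core during this process. Base points outside the cores lie within $\kappa$ of a node, so their number is bounded.

Finally, move one base point in each orbit by an independent uniformly random vector of length less than $0.01$, and extend equivariantly. The resulting points are the atoms of $X$, and $\iota(v)$ is the atom based at $v$. Interatomic distances exceed $0.98>r_c/7$, which proves property 1.

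**Step 3: hop distances.** Atoms whose base points are at most $6.4$ apart are adjacent. Adjacent atoms have base points less than $6.6$ apart. We claim that
$$h(i,j)=d_K(i,j)/6+O(1), \tag{2}$$
where $d_K$ is evaluated at the base points.

For the upper bound, follow a shortest route in $K$. It has a bounded number of pieces inside runs, and each can be traversed at six units per hop with at most one extra hop. The rest of the route has bounded length and a bounded number of pieces. Cut it into steps of length at most $1$, and replace each cut point by a base point within distance $1$. Consecutive base points are then at most $3$ apart, so this part costs a bounded number of hops.

For the lower bound, take a shortest path in the cutoff graph. A hop between two core atoms stays in one run and covers at most six units. The path repeats no atom, so the number of other hops is bounded. Consider one of them. If its two base points lie on a common segment, their $d_K$-distance is less than $6.6$. Otherwise neither lies in a core, so each is within $\kappa$ of a node along $K$. These nodes are less than $2\kappa+7$ apart and thus coincide, which gives $d_K$-distance at most $2\kappa$.

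This proves (2), and property 2 follows.

**Step 4: asymmetry.** The open unit balls about the base points cover the connected set $K$. So the graph that joins base points at distance less than $2$ is connected. For large $\lambda$ it has at least four vertices. Hence each base point has three others within distance $6$, and every atom has at least three neighbors. The atoms of one local environment lie in distinct orbits, because their base points are less than $14$ apart.

Almost surely, the perturbation satisfies two further conditions.

(a) Four atoms from distinct orbits are never coplanar.

(b) If $x,y$ lie in distinct orbits, $x',y'$ lie in distinct orbits, and $\|x-y\|=\|x'-y'\|$, then $\{x',y'\}=g\{x,y\}$ for some $g\in G$.

Condition (a) follows from independence. For (b), let $a,b$ be representatives of distinct orbits. Then
$$\|ga-g'b\|^2=\|a\|^2+\|b\|^2-2\langle a,g^{-1}g'b\rangle.$$
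As a polynomial in the coordinates of the representatives, this expression determines the two orbits and the element $g^{-1}g'$. Inequivalent pairs therefore give different polynomials, which agree only on a null set. Fix a perturbation that satisfies (a) and (b).

By (b), the neighbors of an atom are at distinct distances from it. A symmetry of its environment that fixes the center must then fix every neighbor. By (a), it is the identity.

Suppose that $x'$ has the same $1$-view as $x$, and let $y_1,y_2$ be two neighbors of $x$. Then $x'$ has neighbors at distances $\|x-y_1\|$ and $\|x-y_2\|$. By (b),
$$x'\in(Gx\cup Gy_1)\cap(Gx\cup Gy_2)=Gx.$$

Lastly, let $\phi$ be an isometry preserving $X$, and fix an atom $x$. The atom $\phi(x)$ has the same $1$-view as $x$, so $\phi(x)=gx$ for some $g\in G$. Then $g^{-1}\phi$ fixes $x$ and preserves its environment, so $\phi=g$. This proves property 3. ∎

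### A.6 Proof of Theorem 5.6

Let $A,A'\subseteq Y$ be the twins. Choose an integer $D\ge1$ with
$$\gamma(D+1)+\tfrac12<(1-2^{-k})D. \tag{3}$$
Take $H$ from Lemma 5.4, and let $C$ be its constant in Lemma 5.5. For large $L$, apply that lemma with
$$\lambda=\frac{L-3C}{D+1}.$$
By property 2, the cutoff graph of $X$ has diameter at most $\lambda(D+1)+3C=L$.

**The molecules.** For $B\subseteq Y$, let $M_B$ be the molecule with positions $X$ in which the atoms of $\bigcup_{y\in B}\iota(F_y)$ have the second species and all other atoms have the first. Then $gM_B=M_{gB}$. Property 3 shows that $M_B\in\mathcal M_L$ and that each $1$-view occurs in it at most $|G|$ times.

The molecules $M_A$ and $M_{A'}$ have the same composition because $|A|=|A'|$. A congruence between them would preserve $X$. It would then be some $g\in G$ with $gA=A'$, which is impossible. Together with property 1, this shows that they form an isomeric pair.

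**Each atom sees at most $k$ sites.** Put $T=\lfloor\gamma L\rfloor$. For an atom $x$, let
$$S_x=\{y\in Y:\iota(F_y)\text{ contains an atom within }T\text{ hops of }x\}.$$
This set depends only on the positions. Choose a vertex $v$ with $h(x,\iota v)\le\lambda/2+C$. By property 2, every $y\in S_x$ satisfies
$$d_H(v,F_y)\le\frac{T+2C}{\lambda}+\frac12 .$$
As $L\to\infty$, the right side tends to $\gamma(D+1)+\frac12$. By (3) and Lemma 5.4, we have $|S_x|\le k$ for all $x$ once $L$ is large.

**Counting views.** The $T$-view of $x$ in $M_B$ depends on $B$ only through $B\cap S_x$. Denote it by $V(x,B\cap S_x)$. Rotating by $g$ shows that the view of $g^{-1}x$ in $M_B$ equals the view of $x$ in $M_{gB}$.

Let $X_0$ contain one atom from each orbit. Since the action is free, every atom is uniquely of the form $g^{-1}x$ with $x\in X_0$ and $g\in G$. Therefore every $T$-view $V$ satisfies
$$n_{M_B}(V)=\sum_{x\in X_0}\ \sum_{\substack{R\subseteq S_x\\ V(x,R)=V}}N_B(S_x,R).$$
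The index sets do not depend on $B$. For $B=A$ and $B=A'$, corresponding terms are within a factor $1+\eta$ of each other, by Definition 5.1. The same is then true of the sums. ∎
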